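\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Short Proofs for Edit-based Open Soft Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A soft constraint can be filtered safely while variables are still being
appended to it if its violation measure is contractible, that is, never
decreases when a word is extended. Maher proved that the tightest contractible
approximation of an edit-based measure need not be a proper edit-based measure.
We give a two-paragraph proof of this theorem, using a language that consists of
one word of length three. The proof dispenses with properness. It applies to
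every alphabet with at least two letters, whenever the cost of a transposition
is positive and less than each of the costs of substitution, insertion and
deletion. For all other costs, with one cost for each kind of operation, we show
that the approximation is edit-based. We also shorten the proof of Maher's
sufficient condition for an edit-based measure to be contractible.
\end{abstract}

\section{Introduction}\label{sect:intro}

A constraint program may begin to solve a problem before it has created all the
variables of that problem. A global constraint that accepts further variables
after it has been posted is called \emph{open}. Filtering such a constraint
calls for care, since a value with no support now may gain support when the next
variable arrives. Bart\'ak \cite{Bartak} proposed to filter with a safe
relaxation until the last variable is known. Maher \cite{Maher17} named the
property that makes filtering safe \emph{contractibility}, and showed that there
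is always a tightest contractible relaxation.

One would like that relaxation to have the same form as the original constraint,
so that existing propagators can be used for it. For hard constraints given by
automata or context-free grammars, it does. The principal negative result of
\cite{Maher17} is that, for soft constraints defined by edit distance, it may
not:\footnote{Numbered references to \cite{Maher17} follow the arXiv version of
February 2017. That paper consolidates earlier conference papers, including
\cite{Maher09a,Maher09b,Maher10}.}
\begin{quote}
for some open edit-based violation measure $m$, no proper edit-based measure, on
any language, equals the tightest contractible approximation $m^*$ of $m$
\cite[Theorem 28]{Maher17}.
\end{quote}
The proof given there, the only one known to us, works with $(abc)^*$ over four
letters. It assumes that $m^*$ is such a measure, uses properness to confine the
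unknown language, and determines all four unknown weights from a series of test
words. It then deduces that $m^*=m$, which is refuted by a separate computation
on a word of length 14.

In this paper we keep the idea of test words, but look for the contradiction at
a word of length one. No transposition applies to such a word. Hence its edit
distance to \emph{any} language is either zero or at least the least of the
other three weights. On the other hand, $m^*$ can give it the small cost of a
transposition with a letter that is yet to come. So three lower bounds on
weights are all that is needed. The unknown language is never examined, and for
that reason properness plays no part.

We also reprove the companion result \cite[Theorem 21]{Maher17}: an open
edit-based measure is contractible if transposition is not strictly the cheapest
operation. The original argument puts an edit into a normal form and tracks its
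last letter. Ours treats one operation at a time, and needs no normal form.

Section~\ref{sect:prelim} contains the definitions.
Section~\ref{sect:cont} proves the sufficient condition for contractibility.
Section~\ref{sect:approx} proves the main theorem, independently of
Section~\ref{sect:cont}, and then shows that its condition on the weights is
exact. Section~\ref{sect:disc} relates the arguments to earlier work. No proof
below relies on an outside result.

\section{Background}\label{sect:prelim}

We follow the framework of \cite{Maher17}. Words are taken over an alphabet
$\Sigma$, and $\varepsilon$ is the empty word. The set of all prefixes of words
of a language $L$ is written $P(L)$.

A constraint on a sequence of variables is identified with the language $L$ of
its solutions, and new variables are appended on the right. The constraint is
\emph{contractible} if $P(L)=L$. This is just what is required for safe
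filtering. If $P(L)=L$, then each prefix of a solution is a solution, and so
survives sound filtering. If instead $wu\in L$ and $w\notin L$, then a filter
that rejects the assignment $w$ loses the solution $wu$.

A soft constraint has the form $m(\vec X)\leq Z$, where the \emph{violation
measure} $m$ assigns a non-negative value to each word. It is contractible for
every value of $Z$ exactly when
\[
m(w)\leq m(wu)\quad\text{for all words } w,u,
\]
and in that case we call $m$ \emph{contractible}. The \emph{tightest
contractible approximation} $m^*$ of $m$ is the pointwise greatest contractible
function that is at most $m$. The following formula is
\cite[Proposition 24]{Maher17}.

\begin{lemma}\label{lemma:inf}
For every word $w$, $m^*(w)=\inf_u m(wu)$, where $u$ ranges over all words.
\end{lemma}
\begin{proof}
The right-hand side is at most $m(w)$. It is contractible, because extending $w$
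shrinks the set of words $wu$. Any contractible $k\leq m$ satisfies
$k(w)\leq k(wu)\leq m(wu)$ for all $u$, and so is at most the right-hand side.
\end{proof}

There are four \emph{edit operations}: substitution of a letter, insertion of a
letter, deletion of a letter, and transposition of two adjacent letters. They
have respective \emph{weights} $\alpha,\beta,\gamma,\delta\in[0,\infty]$, an
infinite weight serving to forbid an operation. An \emph{edit} is a finite,
possibly empty, sequence of operations. Its \emph{cost} is the sum of their
weights.

\begin{definition}
The \emph{edit-based measure} $d_K$ for a language $K$ and given weights maps
each word $w$ to the least cost of an edit that turns $w$ into a word of $K$ (or
to $\infty$ if $K$ is empty). It is \emph{proper} if it vanishes only on $K$.
The \emph{open edit-based measure} for a language $L$ is $d_{P(L)}$.
\end{definition}

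If an operation of weight $c$ turns $x$ into $y$, then it can be placed in front
of any edit of $y$. Thus, whatever $K$ may be,
\begin{equation}\label{eq:step}
d_K(x)\leq c+d_K(y).
\end{equation}

\section{Contractibility of Edit-based Measures}\label{sect:cont}

To compare a word with one of its prefixes, we let the prefix imitate an edit of
the whole word.

\begin{theorem}\label{thm:cont}
If $\min\{\alpha,\beta,\gamma\}\leq\delta$, then the open edit-based measure $m$
for any language $L$ is contractible.
\end{theorem}
\begin{proof}
Suppose an operation of weight $c$ turns $x$ into $y$, and let $w$ be a prefix
of $x$. We claim that $w$ can be edited into a prefix of $y$ at cost at most
$c$. If the operation acts within $w$, apply it to $w$. If it acts after $w$, do
nothing. Otherwise it is a transposition across the end of $w$, so that
\[
w=pe,\qquad x=pefs,\qquad y=pfes
\]
for some letters $e,f$ and words $p,s$. A substitution, an insertion and a
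deletion turn $w$ into $pf$, $pfe$ and $p$, respectively. All three are prefixes
of $y$, and the cheapest costs at most $\delta=c$. This proves the claim.

Apply the claim to the successive operations of an edit from $wu$ to a word
$v\in P(L)$. We obtain an edit, of no greater cost, from $w$ to a prefix of $v$.
That prefix is in $P(L)$, so $m(w)\leq m(wu)$.
\end{proof}

The condition on the weights is needed; compare \cite[Example 7]{Maher17}.

\begin{example}\label{ex:notcont}
Let $L=\{abb\}$ and $\delta<\min\{\alpha,\beta,\gamma\}$. The word $b$ is not in
$P(L)$ and admits no transposition, whereas one transposition turns $ba$ into
$ab\in P(L)$. Hence $m(b)\geq\min\{\alpha,\beta,\gamma\}>\delta\geq m(ba)$, and
$m$ is not contractible.
\end{example}

\section{Contractible Approximations of Edit-based Measures}\label{sect:approx}

\subsection{Inexpressibility}

The language of Example~\ref{ex:notcont} already proves the main theorem. Any
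one admissible choice of weights, such as $\alpha=\beta=\gamma=2$ and
$\delta=1$, gives \cite[Theorem 28]{Maher17}.

\begin{theorem}\label{thm:main}
Suppose that $\Sigma$ contains distinct letters $a$ and $b$, and that
$0<\delta<\min\{\alpha,\beta,\gamma\}$. Let $m$ be the open edit-based measure
for $L=\{abb\}$. Then $m^*$ is not an edit-based measure, proper or otherwise,
for any language and any weights.
\end{theorem}
\begin{proof}
Let $\eta=\min\{\alpha,\beta,\gamma,2\delta\}$, so that $0<\delta<\eta$. An edit
of cost less than $\eta$ is empty or is a single transposition. Hence $m$ is $0$
on $P(L)=\{\varepsilon,a,ab,abb\}$, is $\delta$ on $ba$ and $bab$, and is at
least $\eta$ on all other words. By Lemma~\ref{lemma:inf},
\[
m^*(a)=m^*(ab)=m^*(abb)=0,\qquad m^*(b)=\delta,\qquad
m^*(aa),\ m^*(bb)\geq\eta .
\]

Suppose that $m^*=d_K$ for some language $K$ and weights
$\alpha',\beta',\gamma',\delta'$. The substitution $aa\to ab$, the insertion
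$bb\to abb$ and the deletion $aa\to a$ each take $m^*$ from at least $\eta$ down
to $0$. So $\alpha',\beta',\gamma'\geq\eta$, by \eqref{eq:step}. An edit of the
one-letter word $b$ cannot begin with a transposition, so $d_K(b)$ is either $0$
or at least $\eta$. This contradicts $m^*(b)=\delta$.
\end{proof}

The same argument handles the language used in \cite{Maher17}.

\begin{example}\label{ex:abc}
Let $L=(abc)^*$, with weights and $\eta$ as above. A word of length at least two
that is within one transposition of $P(L)$ begins with $ab$, $ba$ or $ac$, and
the only shorter such words are $\varepsilon$ and $a$. Hence $m^*(c)$ and
$m^*(bc)$ are at least $\eta$, while $m^*(b)=m(ba)=\delta$. The second paragraph
of the proof now applies, with the operations $c\to a$, $bc\to abc$ and
$c\to\varepsilon$.
\end{example}

\subsection{The Remaining Weights}

When $\delta\geq\min\{\alpha,\beta,\gamma\}$ we have $m^*=m$, by
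Theorem~\ref{thm:cont}. That leaves free transpositions, for which it is enough
to enlarge the language.

\begin{proposition}\label{prop:free}
Let $\delta=0$, let $m$ be the open edit-based measure for $L$, and let $K$ be
the set of prefixes of permutations of words of $L$. Then $m^*=d_K$, with the
same weights as $m$.
\end{proposition}
\begin{proof}
Take an edit from $w$ to some $v\in K$, and choose $u$ such that $vu$ is a
permutation of a word of $L$. The same edit turns $wu$ into $vu$, and free
transpositions then lead into $L$. So $m(wu)$ is at most the cost of the edit,
and $m^*\leq d_K$ by Lemma~\ref{lemma:inf}.

For the converse, note that $K$ is closed under prefixes and under permutations.
If a substitution, insertion or deletion turns $x$ into $y$, then an operation
of the same kind turns any given permutation of $x$ into a permutation of $y$.
Thus transpositions can be dropped from any edit into $K$, and $d_K$ is
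unchanged when $\delta$ is raised to $\infty$. By Theorem~\ref{thm:cont}, $d_K$
is contractible. Also $d_K\leq m$, since $P(L)\subseteq K$. Hence $d_K\leq m^*$.
\end{proof}

\begin{corollary}\label{cor:exact}
Fix the four weights and an alphabet with at least two letters. The open
edit-based measure $m$ is contractible for every language iff
$\delta\geq\min\{\alpha,\beta,\gamma\}$. Its approximation $m^*$ is edit-based
for every language iff $\delta\geq\min\{\alpha,\beta,\gamma\}$ or $\delta=0$.
\end{corollary}
\begin{proof}
The first statement combines Theorem~\ref{thm:cont} and
Example~\ref{ex:notcont}. The second combines Theorem~\ref{thm:cont},
Proposition~\ref{prop:free} and Theorem~\ref{thm:main}.
\end{proof}

Two letters are necessary. Over a one-letter alphabet a transposition changes
nothing, so we may take $\delta=\infty$, and then $m^*=m$ by
Theorem~\ref{thm:cont}.

\section{Discussion}\label{sect:disc}

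The closest earlier work is \cite{Maher17}, from which we have taken several
ideas besides the definitions and Lemma~\ref{lemma:inf}. The three ways of
replacing a transposition in the proof of Theorem~\ref{thm:cont} correspond to
three cases of Maher's proof. What we add is to make the replacement one
operation at a time, which removes the need for the normal form of
\cite[Lemma 17]{Maher17}. The failure of contractibility through a cheap
transposition at the end of a word, and the use of test words to bound unknown
weights from below, are also his. What we add in Theorem~\ref{thm:main} is the
contradiction at a one-letter word, and the use of \eqref{eq:step} in place of
any knowledge of the unknown language.

Closing the language under permutations when $\delta=0$ is suggested by the
proof of \cite[Corollary 23]{Maher17}. That corollary asserts, among other
things, that $m$ itself is contractible when $\delta=0$. This part of it fails
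when the other weights are positive, as Example~\ref{ex:notcont} shows. The
reason is that a prefix of a permutation of a word need not be a permutation of
a prefix. Proposition~\ref{prop:free} supplies a correct replacement. Neither of
the two theorems reproved here is affected.

Edit distance with a separate weight for each of the four operations was studied
by Lowrance and Wagner \cite{LW}. Van Hoeve, Pesant and Rousseau \cite{HPR} used
edit distance without transpositions as a violation measure for the
\textsc{Regular} constraint. Edit distance to a set of prefixes also arises in
error-tolerant autocompletion \cite{CK}.

\section{Conclusions}

We have given short proofs of the two theorems of \cite{Maher17} on edit-based
soft constraints. Both turn on a transposition that crosses the end of a word.
If some other operation is no more expensive, it can stand in for the
transposition, and the measure is contractible. If the transposition is strictly
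cheapest but not free, and there are at least two letters, then for the language
$\{abb\}$ the tightest contractible approximation charges for a transposition on
a word too short to have one. No edit-based measure can reproduce that
approximation.

\end{document}
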